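# A Short Proof of the Reward Reduction for Lexicographic ω-Regular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak reduce lexicographic ω-regular objectives on a finite Markov decision process, given as good-for-MDPs Büchi automata, to a scalar reward. Their main theorem says that, for suitable weights and a parameter ζ close enough to 1, every reward-optimal pure positional strategy is lexicographically optimal. We derive this theorem from two inequalities. The first follows from Fatou's lemma. For the second, the controller predicts from a finite prefix which objectives will hold, and then pursues their conjunction as a single objective. The only optimality results we import are two textbook facts about single objectives.

## 1 Introduction

A reinforcement learner maximises one number, whereas a specification may list several ω-regular requirements in order of importance. Hahn et al. [8] connect the two with a *tracker*, which records the Büchi automata that have recently taken an accepting transition. The controller may *cash in* this record, which clears it. With a small probability $1-\zeta$, cashing in ends the run and pays the total weight of the recorded objectives.

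The timing of the cash-ins matters. Take a system with one state and two actions $a$ and $b$, and give the objectives $\mathsf{GF}a$ and $\mathsf{GF}b$ the weights 2 and 1. A controller that cashes in at every step does best by always playing $a$. It earns 2 and misses the second objective. A controller that waits until both objectives are recorded earns 3 and meets both.

The main theorem of [8], Theorem 4 there, states that this reward leads to optimal control on every finite Markov decision process (MDP), once the weights and $\zeta$ are chosen suitably for that MDP. This paper gives a shorter proof for the same construction.

**Our Approach.** The proof in [8] introduces two semantics for lexicographic Büchi automata and shows that their values agree. It passes through a mean-payoff objective, and twice applies an improvement argument inside end-components. It also imports, via [4], the sufficiency of pure finite-memory strategies for lexicographic objectives.

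We omit these stages and compare the reward directly with the weighted sum of the satisfaction probabilities. As $\zeta\to1$, no fixed strategy earns more than its own weighted sum. For every $\zeta$, the optimal reward is at least the best weighted sum. Since there are finitely many positional strategies, these two bounds suffice. We need the imported finite-memory theorem only for one objective, and obtain its lexicographic version as a consequence.

**Related Work.** The gadget that ends the run comes from [5], and good-for-MDPs automata come from [6]. The reading of the gadget as a discount is from [7], which builds on [2]. For one Büchi condition, Voloshin, Verma, and Yue [12, Section 4] bound the discounted reward from both sides and then use the finiteness of the strategy class. We follow that pattern, and Lemma 1 is a qualitative vector form of their upper bound.

Courcoubetis and Yannakakis [3] and Etessami et al. [4] solve MDPs with several ω-regular objectives by graph analysis. Letting the controller commit to a subset of the objectives is an idea from that line of work. From [8] we keep the choice of weights, and the idea of resolving the automata side by side on a finite Markov chain while waiting for a set of bits. Our contribution is to obtain that set by prediction from a prefix, a standard measure-theoretic device that here replaces the end-component analysis. The authors of [8] treat weighted and lexicographic preferences further in [9]. Our comparisons and theorem numbers refer to [8].

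## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. On vectors, $\le$ is the componentwise order and $\le_{\rm lex}$ is the lexicographic order. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors.

**Büchi Automata.** Automata are nondeterministic, and a run is accepting if it takes accepting transitions infinitely often. We take automata to be complete, so that no component blocks a product. Adding a rejecting sink achieves this without affecting the language or the good-for-MDPs property defined below.

**Markov Decision Processes.** An MDP $\mathcal M$ has finitely many states and actions, an initial state, and a letter $L(s,a,s')\in\Sigma$ on each transition. A run $r$ thus spells a word $L(r)$. Strategies may use the whole history and may randomise. A randomised strategy is a mixture of pure ones, since its coins can be tossed in advance. *Positional* will always mean pure and dependent only on the current state.

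A pure finite-memory strategy $\nu$ yields a finite labelled Markov chain $\mathcal M_\nu$, whose states pair a memory value with a state of $\mathcal M$. We regard it as an MDP with one action.

We use three standard facts.

- **(F1)** In a finite MDP whose only rewards are nonnegative payoffs on entering a terminal sink, some positional strategy is optimal [11, Chapter 7].
- **(F2)** Given a finite MDP, a starting state, and one ω-regular language $K$, some pure finite-memory strategy maximises the probability of spelling a word in $K$ (see [3] and [1, Section 10.6]).
- **(F3)** Given a probability measure on runs and $\varepsilon>0$, every event agrees, outside a set of probability at most $\varepsilon$, with an event determined by a bounded number of initial steps [10, §13, Theorem D].

**Syntactic and Semantic Satisfaction.** In the product $\mathcal M\times\mathcal A$, the controller chooses the actions of $\mathcal M$ and, for each letter produced, a transition of $\mathcal A$ on that letter. When state and action determine the letter, both choices can be made in a single action, as they are written in [8]. In general, the second choice is made in an intermediate state, once the letter is known. Our proofs apply to either convention. A strategy on the product induces one on $\mathcal M$ with the same distribution of runs of $\mathcal M$.

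The automaton $\mathcal A$ is *good for MDPs* (GFM) [6] if, for every finite $\mathcal M$, two suprema over strategies agree: that of the probability of building an accepting run in $\mathcal M\times\mathcal A$, and that of the probability that $\mathcal M$ spells a word in the language of $\mathcal A$.

## 3 From Lexicographic Objectives to Rewards in Two Inequalities

We recall the reduction, prove the two bounds, and combine them, first for weighted sums and then for the lexicographic order.

### 3.1 The Objectives and the Reduction

Fix a finite MDP $\mathcal M$ and GFM Büchi automata $\mathcal A_1,\dots,\mathcal A_k$ with languages $\varphi_1,\dots,\varphi_k$. The *verdict* of a run $r$ is the vector $\chi\in\mathbb B^k$ with $\chi_i=1$ iff $L(r)\in\varphi_i$. The goal is to maximise
$$p(\mu)=\mathbb E_\mu\,\chi$$
lexicographically over all strategies $\mu$ of $\mathcal M$.

The automaton $\mathcal P$ of [8] runs all $\mathcal A_i$ together with a tracker $b\in\mathbb B^k$, initially $\mathbf 0$. On each letter it picks a transition of every $\mathcal A_i$. Let $c$ be obtained from $b$ by setting bit $i$ for every $i$ whose chosen transition is accepting. Then $\mathcal P$ does one of two things:

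- it keeps $c$ as the new tracker, which is allowed if $c\ne\mathbf 1$; or
- it *cashes in* $c$ and resets the tracker to $\mathbf 0$, which is allowed if $c\neq\mathbf 0$.

For a run of $\mathcal M\times\mathcal P$, let $\alpha_i=1$ if its $\mathcal A_i$-component is accepting, and $\alpha_i=0$ otherwise. Then $\alpha\le\chi$.

A *weighting* is a map $f(x)=\sum_i f_ix_i$ with all $f_i>0$. Given $f$ and $\zeta\in(0,1)$, the *reward MDP* is $\mathcal M\times\mathcal P$ with one change. Cashing in $c$ ends the run with payoff $f(c)$ with probability $1-\zeta$, and otherwise proceeds without payoff. Its strategies are those of $\mathcal M\times\mathcal P$. In particular, the finite set $\Pi$ of positional strategies depends on neither $f$ nor $\zeta$.

Let $v_1,v_2,\dots$ be the vectors cashed in along a run of $\mathcal M\times\mathcal P$, padded with $\mathbf 0$ if there are only finitely many. The $j$-th cash-in is the one that pays with probability $(1-\zeta)\zeta^{j-1}$. So the expected reward of a strategy $\sigma$ is
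$$R_\zeta(\sigma)=\mathbb E_\sigma f(Y_\zeta),\qquad\text{where}\quad Y_\zeta=(1-\zeta)\sum_{j\ge1}\zeta^{j-1}v_j\in[0,1]^k. \tag{1}$$
We compare it with $V_f=\sup_\mu f(p(\mu))$, where $\mu$ ranges over all strategies of $\mathcal M$.

### 3.2 From Reward to Satisfaction

**Lemma 1.** *For every weighting $f$ and every strategy $\sigma$ of $\mathcal M\times\mathcal P$, we have $\limsup_{\zeta\to1}R_\zeta(\sigma)\le f(p(\sigma))$.*

*Proof.* On a run with $\chi_i=0$, the automaton $\mathcal A_i$ takes finitely many accepting transitions. Every cash-in clears the tracker, so only finitely many $v_j$ have bit $i$ set. Coordinate $i$ of $Y_\zeta$ therefore tends to 0. Hence $\limsup_{\zeta\to1}f(Y_\zeta)\le f(\chi)$ on every run. As $f(Y_\zeta)\le f(\mathbf 1)$, the reverse Fatou lemma gives the claim. ∎

### 3.3 From Satisfaction to Reward

There are two obstacles to turning a strategy of $\mathcal M$ into one that earns a comparable reward. The GFM property applies only to finite systems, and the controller must know which bits to wait for. One prediction removes both.

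**Lemma 2.** *For every weighting $f$ and every $\zeta\in(0,1)$, we have $\sup_\sigma R_\zeta(\sigma)\ge V_f$.*

*Proof.* Fix $\varepsilon>0$ and a pure strategy $\mu$ of $\mathcal M$. We construct $\sigma$ with $R_\zeta(\sigma)\ge f(p(\mu))-3\varepsilon f(\mathbf 1)$. This suffices, because mixing pure strategies cannot raise the supremum $V_f$.

*Predict.* Apply (F3), with error $\varepsilon/k$, to each event $\{\chi_i=1\}$. This gives a number $n$ and a vector $g\in\mathbb B^k$, depending only on the first $n$ steps of the run, such that
$$\Pr\nolimits_\mu(g\ne\chi)\le\varepsilon .$$

*Commit.* For each of the finitely many $n$-step histories $h$, let
$$K_h=\{w\in\Sigma^\omega : L(h)\,w\in\varphi_i\text{ for all $i$ with }g_i(h)=1\}.$$
This language is ω-regular, being a finite intersection of left quotients of the $\varphi_i$. Let $\nu$ follow $\mu$ for $n$ steps and then, after history $h$, play the strategy that (F2) provides for $K_h$ from the last state of $h$. Then $\nu$ is pure and has finite memory. After each $h$, it does at least as well for $K_h$ as the continuation of $\mu$. Hence
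$$\Pr\nolimits_\nu(\chi\ge g)\ \ge\ \Pr\nolimits_\mu(\chi\ge g)\ \ge\ 1-\varepsilon .$$

*Resolve.* Apply the GFM property of $\mathcal A_i$ to the finite chain $\mathcal M_\nu$. It gives a strategy for choosing the transitions of $\mathcal A_i$ under which $\Pr(\alpha_i=1)\ge\Pr(\chi_i=1)-\varepsilon/k$. As $\alpha_i\le\chi_i$, this means $\Pr(\alpha_i\ne\chi_i)\le\varepsilon/k$.

Let $\sigma$ play $\nu$ on $\mathcal M$ and run these $k$ strategies side by side. They influence neither the chain nor one another, so a union bound gives
$$\Pr\nolimits_\sigma(\alpha\ge g)\ge1-2\varepsilon .$$

*Cash in.* Let $\sigma$ cash in exactly when $c=\mathbf 1$, or when the first $n$ steps are over and $c\ge g\ne\mathbf 0$. This rule is legal, and every vector it cashes in is at least $g$.

A run with $\alpha\ge g\neq\mathbf 0$ has infinitely many cash-ins. Otherwise the tracker would eventually contain all bits of $g$ and trigger another one. On such a run, $v_j\ge g$ for all $j$, so $Y_\zeta\ge g$ by (1). The same inequality is trivial when $g=\mathbf 0$.

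Thus $Y_\zeta\ge g$ with probability at least $1-2\varepsilon$. Since $g$ has the same distribution under $\sigma$ and $\mu$,
$$\mathbb E_\sigma Y_\zeta\ \ge\ \mathbb E_\mu\, g-2\varepsilon\mathbf 1\ \ge\ p(\mu)-3\varepsilon\mathbf 1 .$$
Applying $f$ completes the proof. ∎

### 3.4 From the Two Bounds to Weighted Optimality

**Theorem 1.** *Let $\mathcal M$ be a finite MDP, $\mathcal A_1,\dots,\mathcal A_k$ GFM Büchi automata, and $f$ a weighting. There is a $\zeta_0\in(0,1)$ such that, for all $\zeta\in[\zeta_0,1)$, every optimal positional strategy $\sigma$ of the reward MDP satisfies $f(p(\sigma))=V_f$.*

*Proof.* Call $\sigma\in\Pi$ *poor* if $\limsup_{\zeta\to1}R_\zeta(\sigma)<V_f$. As $\Pi$ is finite, there is a $\zeta_0$ such that $R_\zeta(\sigma)<V_f$ for all poor $\sigma$ and all $\zeta\in[\zeta_0,1)$. By Lemma 2, a positional strategy $\sigma$ that is optimal for such a $\zeta$ is not poor. Lemma 1 then gives
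$$V_f\ \le\ \limsup_{\zeta'\to1}R_{\zeta'}(\sigma)\ \le\ f(p(\sigma))\ \le\ V_f. \tag{2}$$
So equality holds throughout. ∎

### 3.5 From Weighted to Lexicographic Optimality

Say that a weighting $f$ *orders* a set $X\subseteq[0,1]^k$ if $x>_{\rm lex}y$ implies $f(x)>f(y)$ for all $x,y\in X$.

Every finite $X$ is ordered by the weights of [8, Section 3.3]. Let $p_{\min}$ be the least positive value of $|x_i-y_i|$ over $x,y\in X$ and $i\le k$, or 1 if there is none. Take $f_k=1$ and $f_i\ge(1+1/p_{\min})f_{i+1}$. Downward induction gives $p_{\min}f_i>\sum_{j>i}f_j$. So the first coordinate in which $x$ and $y$ differ decides the sign of $f(x)-f(y)$.

**Theorem 2** ([8, Theorem 4]). *Let $\mathcal M$ be a finite MDP and $\mathcal A_1,\dots,\mathcal A_k$ GFM Büchi automata. Let $f$ be any weighting that orders the finite set $X=\{p(\tau):\tau\in\Pi\}$, such as the one above. For all $\zeta<1$ sufficiently close to 1, every optimal positional strategy $\sigma$ of the reward MDP satisfies $p(\sigma)\ge_{\rm lex}p(\mu)$ for all strategies $\mu$ of $\mathcal M$.*

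*Proof.* Take $\zeta_0$ from Theorem 1 for $f$, and let $\sigma\in\Pi$ be optimal for some $\zeta\in[\zeta_0,1)$.

Given $\mu$, choose a second weighting $f'$ that orders $X\cup\{p(\mu)\}$. By (F1) and Theorem 1 for $f'$, some $\tau\in\Pi$ has $f'(p(\tau))=V_{f'}\ge f'(p(\mu))$. Hence $p(\tau)\ge_{\rm lex}p(\mu)$.

Theorem 1 for $f$ gives $f(p(\sigma))=V_f\ge f(p(\tau))$. As $f$ orders $X$, we get $p(\sigma)\ge_{\rm lex}p(\tau)$. ∎

This completes the proof of the main theorem. By (F1), such a $\sigma$ exists, and it induces a pure finite-memory strategy on $\mathcal M$. The sufficiency of these strategies for lexicographic objectives, which the original proof takes as an input, therefore follows as well.

### 3.6 Other Readings of the Hypothesis

The notion of a suitable $f$ in [8] can be read in more than one way. The following remarks, which are not used above, show that the proof covers the alternatives and also yields Theorem 3 of [8].

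Let $\beta\in\mathbb B^k$ record the bits that are cashed in infinitely often. This is the independent semantics of [8], and $\beta\le\alpha\le\chi$. The proof of Lemma 1 in fact gives the bound $f(\mathbb E_\sigma\beta)$. By (2) and the positivity of the weights, every strategy $\sigma$ from Theorem 1 satisfies
$$\mathbb E_\sigma\beta=\mathbb E_\sigma\alpha=p(\sigma). \tag{3}$$

*Syntactic probabilities.* One may form $X$, and hence $p_{\min}$, from the vectors $\mathbb E\alpha$ or $\mathbb E\beta$ of the positional strategies. By (3), $X$ still contains the two vectors $p(\sigma)$ and $p(\tau)$ used in the proof of Theorem 2.

*Weighted Büchi optimality.* Theorem 3 of [8] says that the strategies $\sigma$ from Theorem 1 maximise the expectation of $W=\liminf_m\frac1m\sum_{j\le m}f(v_j)$. We have $W\le f(\beta)\le f(\chi)$ on every run, so no strategy achieves more than $V_f$. Under a positional $\sigma$, the averages converge almost surely, by the ergodic theorem for finite chains. The Abel means $f(Y_\zeta)$ then have the same limit. Bounded convergence and (2) give $\mathbb E_\sigma W=\lim_{\zeta\to1}R_\zeta(\sigma)=V_f$.

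*The Observation of [8, Section 3.5].* Suppose we know about $f$ only that every pure maximiser of $\mathbb EW$ maximises $\mathbb E\beta$ lexicographically. The previous remark and (3) then give $p(\sigma)=\mathbb E_\sigma\beta\ge_{\rm lex}\mathbb E_\tau\beta=p(\tau)$ in the proof of Theorem 2. This was the only use of the hypothesis on $f$, so the theorem holds for these weightings too.

## 4 Conclusion

On finite MDPs with GFM automata, the correctness of the tracker reward rests on two observations. An objective that fails is cashed in only finitely often, so its contribution vanishes as $\zeta\to1$. The objectives that hold can be predicted with arbitrarily small error, and a controller that waits for them collects their full weight for every $\zeta$. The finiteness of the set of positional strategies turns these bounds into exact optimality for weighted sums, and using that result with two weightings gives the lexicographic theorem.
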